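# Stability of conditionally specified models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62H05; secondary 65C05, 65F35

*Keywords:* Condition number; Dependence network; Fibonacci numbers; Hilbert projective metric; Partially collapsed Gibbs sampler; Valid scan order

**Abstract**

The conditionals of a dependence network are known only approximately. For positive discrete distributions on $d$ variables, we ask how far apart two joint distributions can be when their conditionals agree to within $\varepsilon$ on the log-odds scale. Under the uniqueness condition of Gelman and Speed, the joint log-odds agree to within $(F_{d+3}-2)\varepsilon$, where $F_d$ is the Fibonacci number. This is sharp up to a constant: with sufficiently many categories per variable, omitting two predictors per regression can amplify errors by $F_d-2$. For binary variables, the worst-case growth rate is still the golden ratio. Under the nesting condition that Kuo and Wang introduced for Gibbs sampling, the worst-case factor is exactly $d(d+1)/2$. Exponential amplification, at an unspecified rate, also occurs in binary models whose specified probabilities are all close to $1/2$. Any sampler that accesses such models only through conditional draws needs exponentially many draws in the worst case.

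## 1. Introduction

Conditional probabilities are elicited from experts or estimated from data, and in either case they carry errors. A dependence network [10] assembles a joint distribution from one regression per variable, so a user needs to know how the errors of the separate regressions accumulate.

Consider 30 categorical variables, and two positive joint distributions whose regressions have the same log-odds to within $10^{-4}$. If each $x_k$ is regressed on all the other variables except $x_{k-1}$, we will see that no event can differ in probability by more than $0.012$. Now omit $x_{k-3}$ as well. The regressions still determine the joint distribution uniquely. Does it remain well determined? Corollary 1 shows that the probability of an event can now differ by more than $0.99$.

Let $x=(x_1,\ldots,x_d)$, where each variable has finitely many values. All joint probability distributions (JPDs) below are strictly positive. We consider conditionally specified statistical models (CSSMs) of the form

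$$\mathcal M=\{f(x_k\mid x_{C_k}):1\le k\le d\},\qquad C_k=B_k\cup\{k+1,\ldots,d\},\quad B_k\subseteq\{1,\ldots,k-1\}.\tag{1}$$

Write $A_k=C_k\cup\{k\}$, and let $H_k=\{1,\ldots,k-1\}\setminus B_k$ be the set of omitted predictors. As in Kuo and Wang [11], omitted variables are summed out of $f$, and no conditional independence is assumed. We identify $\mathcal M$ with its pattern of predictor sets, and call it *nested* if $B_1\subseteq\cdots\subseteq B_d$.

The largest discrepancy between the log-odds of two distributions is

$$\Delta(f,g)=\max_x\log\frac{g(x)}{f(x)}-\min_x\log\frac{g(x)}{f(x)}.$$

This is Hilbert's projective metric [2], known in sensitivity analysis as the Chan–Darwiche distance [4]. It controls the total variation distance $\mathrm{TV}(f,g)=\max_E|f(E)-g(E)|$ through

$$\mathrm{TV}(f,g)\le\tanh\{\Delta(f,g)/4\};\tag{2}$$

see [6, Section 5]. Put

$$\Delta_k=\Delta_k(f,g)=\max_{x_{C_k}}\Delta\{f(\cdot\mid x_{C_k}),g(\cdot\mid x_{C_k})\}.$$

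The *condition number* $\kappa(\mathcal M)$ is the least constant such that $\Delta(f,g)\le\kappa(\mathcal M)\max_k\Delta_k$ for all finite ranges of the variables and all JPDs $f,g$. Restricting to binary variables defines $\kappa_2(\mathcal M)$.

Two cases are classical. For full conditionals, Brook's lemma [1,3] gives $\kappa\le d$. For a hierarchical model, in which every $B_k$ is empty, the recursive factorization gives $\kappa\le2d$. Sensitivity analysis of Bayesian and Markov networks [4,5] likewise rests on product formulas.

When a Gibbs sampler, possibly partially collapsed [17], has $f$ as its stationary distribution, one can also use entrywise perturbation bounds for Markov chains [14,16]. Their constants depend on the number of states or on the chain. Comparison theorems for Gibbs measures and samplers [12,13,15] give stronger conclusions under weak dependence. Emerson [7] obtains extreme joint probabilities from conditionals with structural zeros. We know of no earlier determination of the growth of $\kappa$ for (1), nested or not.

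Three questions arise.

(i) *Sufficiency:* How large can $\kappa$ be for a model of the form (1)?

(ii) *Nesting:* How much smaller is it when the model is nested?

(iii) *Simulation:* Can a different sampler make nesting unnecessary at polynomial cost?

Our main result is that the answer to (i) has exact order $\varphi^d$, where $\varphi=(1+\sqrt5)/2$, whereas the largest value in (ii) is $d(d+1)/2$. Section 2 proves both statements. Section 3 treats binary variables and randomly selected predictors, and answers (iii) negatively for samplers that use only conditional draws.

## 2. Sharp error bounds for the joint distribution

We first recall the two results that are to be made quantitative. Part (a) is due to Gelman and Speed [8,9], and part (b) to Kuo and Wang [11]. Our proofs use neither.

**Theorem 1.** *(a) The conditionals (1) of a positive JPD determine it uniquely. (b) The Gibbs scan $x_d\to\cdots\to x_1$ is valid for every such JPD if and only if $\mathcal M$ is nested.*

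Let $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$.

**Theorem 2.** *Let $\mathcal M$ have the form (1), and let $f,g$ be positive JPDs.*

*(a) We have*

$$\Delta(f,g)\le\sum_{k=1}^dF_{d-k+2}\,\Delta_k,\tag{3}$$

*and hence $\kappa(\mathcal M)\le F_{d+3}-2$.*

*(b) If $\mathcal M$ is nested, or if $|H_k|\le1$ for all $k$, then*

$$\Delta(f,g)\le\sum_{k=1}^d(d-k+1)\,\Delta_k,\tag{4}$$

*and hence $\kappa(\mathcal M)\le d(d+1)/2$.*

**Proof.** For $S\subseteq\{1,\ldots,d\}$, let $r_S(x)=\log\{g(x_S)/f(x_S)\}$, with $r_\emptyset=0$, and let $r=\log(g/f)$. If $S\subseteq T$, then $e^{r_S}=E_f(e^{r_T}\mid x_S)$. Therefore

$$\min_{u:\,u_S=x_S}r_T(u)\le r_S(x)\le\max_{u:\,u_S=x_S}r_T(u).\tag{5}$$

The log-ratio of the $k$th conditionals is $r_{A_k}-r_{C_k}$, and $r_{C_k}$ does not involve $x_k$. Thus

$$\Delta_k=\max\{|r_{A_k}(x)-r_{A_k}(x')|:\ x,x'\text{ differ only in coordinate }k\}.\tag{6}$$

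By (5) and (6), $|r_{A_k}-r_{C_k}|\le\Delta_k$. Define

$$D_k=\max\{|r(x)-r(x')|:x_{>k}=x'_{>k}\},\qquad R_k=\max_x|r(x)-r_{>k}(x)|,$$

where the subscript $>k$ stands for $\{k+1,\ldots,d\}$. Then $D_0=R_0=0$ and $D_d=\Delta(f,g)$.

Both parts rest on the inequality

$$|r_{A_k}(u)-r(x)|\le\Delta_k+D_{k-1}\qquad\text{whenever }u_{>k}=x_{>k}.\tag{7}$$

To prove it, replace $u_k$ by $x_k$. This changes $r_{A_k}(u)$ by at most $\Delta_k$. By (5), the new value lies between two values $r(v)$ with $v_{\ge k}=x_{\ge k}$, and each of these is within $D_{k-1}$ of $r(x)$.

(a) The sets $\{k+1,\ldots,d\}$ and $\{k,\ldots,d\}$ are both contained in $A_k$. Hence (5) and (7) give, whenever $x'_{>k}=x_{>k}$,

$$|r_{>k}(x')-r(x)|\le\Delta_k+D_{k-1},\qquad |r_{>k-1}(x')-r(x)|\le\Delta_k+D_{k-1}.$$

Since $|r(x')-r_{>k-1}(x')|\le R_{k-1}$, it follows that

$$R_k\le D_{k-1}+\Delta_k,\qquad D_k\le D_{k-1}+R_{k-1}+\Delta_k.$$

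By induction, $R_k\le\sum_{j\le k}F_{k-j+1}\Delta_j$ and $D_k\le\sum_{j\le k}F_{k-j+2}\Delta_j$. This proves (3). Its coefficients sum to $F_{d+3}-2$.

(b) For each $k$ with $H_k\ne\emptyset$, there is $j<k$ such that $C_j\subseteq A_k$. Take $j=k-1$ in the nested case, and the element of $H_k$ in the other case.

We claim that for every $x'$ and $k$, there is $u$ with $u_{\ge k}=x'_{\ge k}$ and

$$r(x')\le r_{A_k}(u)+\sum_{i<k}\Delta_i.$$

If $H_k=\emptyset$, take $u=x'$. Otherwise choose $j$ as above. By induction on $k$, there is $v$ with $v_{\ge j}=x'_{\ge j}$ and

$$r(x')\le r_{A_j}(v)+\sum_{i<j}\Delta_i\le r_{C_j}(v)+\sum_{i\le j}\Delta_i.$$

By (5), $r_{C_j}(v)\le r_{A_k}(u)$ for some $u$ that agrees with $v$ on $C_j\supseteq\{k,\ldots,d\}$. This proves the claim.

Combining the claim with (7) gives $D_k\le D_{k-1}+\sum_{i\le k}\Delta_i$. Summing over $k$ yields (4). □

To show that these bounds are sharp, we use the familiar zero-temperature limit, in which marginalization becomes maximization.

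**Lemma 1.** *For real functions $W$ and $s$ of $x$, let*

$$f_t\propto\exp(tW-s/2),\qquad g_t\propto\exp(tW+s/2).$$

*Then $\Delta(f_t,g_t)=\max s-\min s$. Suppose that, for a set $A$ and every $x$, the function $W$ has a unique maximizer $x^A$ on $\{u:u_A=x_A\}$. Then, as $t\to\infty$,*

$$r_A(x)-r_A(v)\to s(x^A)-s(v^A)\qquad\text{for all }x,v.$$

**Proof.** Up to an additive constant that does not depend on $x$, we have $r(x)=s(x)$ and

$$r_A(x)=\log\frac{\sum_{u:\,u_A=x_A}e^{tW(u)+s(u)/2}}{\sum_{u:\,u_A=x_A}e^{tW(u)-s(u)/2}}.$$

The term $u=x^A$ dominates both sums. □

The following example shows that no coefficient of (4) can be reduced.

**Example 1.** Let $x_k\in\{0,1\}$, and let $H_k=\{k-1\}$ for $k\ge2$. This model satisfies both hypotheses of Theorem 2(b). Given $\varepsilon_1,\ldots,\varepsilon_d\ge0$, apply Lemma 1 with

$$s(x)=\sum_{k=1}^d(\varepsilon_1+\cdots+\varepsilon_k)x_k,\qquad W(x)=\sum_{k=2}^dk\,\mathbf 1(x_k\ne x_{k-1}).$$

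With all other variables fixed, $W$ is maximized only by $x_{k-1}=1-x_k$. After this substitution, the coefficient of $x_k$ in $s$ is $\varepsilon_k$. By (6), $\Delta_k\to\varepsilon_k$ for $k\ge 2$, and $\Delta_1=\varepsilon_1$. Meanwhile $\Delta(f_t,g_t)=\sum_k(d-k+1)\varepsilon_k$. In particular,

$$\kappa(\mathcal M)=\kappa_2(\mathcal M)=d(d+1)/2.\qquad\square$$

In Example 1, an omitted variable cancels most of the effect of changing $x_k$. For exponential growth, many omitted variables must do so together, and they must respond differently in different regressions. We arrange this with auxiliary variables $y_a$, only one of which appears in each of the regressions concerned.

Fix $2\le m\le n$ and $\varepsilon_1,\ldots,\varepsilon_n\ge0$. For $1\le i\le n$, let $a(i)\in\{1,\ldots,m\}$ be congruent to $i$ modulo $m$, and define

$$J_i=\{j\ge1:i-m<j<i\},\qquad c_i=\varepsilon_i+\sum_{j\in J_i,\ i-j\text{ odd}}c_j.\tag{8}$$

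**Lemma 2.** *There are positive JPDs $f_t,g_t$ of $(y,z)\in\{-1,1\}^m\times\{-1,1\}^n$ with the following properties as $t\to\infty$.*

*(a) The ratio $g_t/f_t$ depends only on $z$, and $\Delta(f_t,g_t)=c_1+\cdots+c_n$.*

*(b) The distance $\Delta$ between their conditionals of $z_i$, given any values of $y_{a(i)}$ and $\{z_j:j\notin J_i,\ j\ne i\}$, tends to $\varepsilon_i$.*

*(c) $\mathrm{TV}(f_t,g_t)\to\tanh(|\gamma|/4)$, where $\gamma=\sum_i(-1)^{n-i}c_i$.*

**Proof.** Say that *check $a$ holds* if $y_a=\prod_{i:\,a(i)=a}z_i$. Apply Lemma 1 with

$$s=\frac12\sum_{i=1}^n(-1)^{n-i}c_iz_i$$

and

$$W=\begin{cases}
n+\sum_{j=2}^nj\,\mathbf 1(z_j=z_{j-1}),&\text{if all checks hold},\\[3pt]
\sum_{i:\,a(i)=a}\ \sum_{j\in J_i}\mathbf 1\{z_j=(-1)^{i-j+1}z_i\},&\text{if only check }a\text{ fails},\\[3pt]
-1,&\text{otherwise}.
\end{cases}$$

Part (a) is immediate. The sets $J_i$ with $a(i)=a$ are disjoint, and they contain no index $j$ with $a(j)=a$. In particular, the second line lies in $[0,n-1]$, so each line of the definition strictly exceeds the next.

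For (b), fix $i$ and write $a=a(i)$. Fix $y_a$ and all $z_j$ with $j\notin J_i$, including $z_i$. We maximize $W$ over the remaining variables. Put

$$\eta=y_a\prod_{j\ne i:\,a(j)=a}z_j.$$

Then $\eta$ is determined by the conditioning variables in (b), and check $a$ holds exactly when $z_i=\eta$. For every choice of $z_{J_i}$, there is exactly one choice of the other components of $y$ that satisfies all the other checks. A maximizer must make this choice.

*Case 1: $z_i=\eta$.* The first line of $W$ applies. If $i\le m$ or $z_{i-m}=\eta$, all indicators involving $z_{J_i}$ can equal one, and this forces $z_j=\eta$ on $J_i$. Otherwise at least one of the indicators indexed by $i-m+1,\ldots,i$ vanishes. The unique best choice loses only the first, which has the smallest weight. So again $z_j=\eta$ on $J_i$.

*Case 2: $z_i=-\eta$.* The second line applies. Its unique maximizer on $J_i$ has $z_j=-\eta$ for odd $i-j$, and $z_j=\eta$ for even $i-j$.

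The $z$-parts of the two maximizers differ exactly at $i$ and at those $j\in J_i$ with $i-j$ odd. Their values of $s$ therefore differ in absolute value by

$$\Big|c_i-\sum_{j\in J_i,\ i-j\text{ odd}}c_j\Big|=\varepsilon_i.$$

Lemma 1 now gives (b).

Finally, $W$ has exactly two global maximizers. At these, all checks hold, $z$ is constant, and $s=\pm\gamma/2$. The limit of $f_t$ gives them masses proportional to $e^{\mp\gamma/4}$, and the limit of $g_t$ interchanges the two masses. This proves (c). □

For $m=n$, recursion (8) can be solved. Let $G_i=c_i+c_{i-2}+\cdots$, with $G_0=G_{-1}=0$. Then $c_i=\varepsilon_i+G_{i-1}$, so $G_i=\varepsilon_i+G_{i-1}+G_{i-2}$. Hence $G_i=\sum_{j\le i}F_{i-j+1}\varepsilon_j$, and

$$\sum_{i=1}^nc_i=G_n+G_{n-1}=\sum_{i=1}^nF_{n-i+2}\,\varepsilon_i.\tag{9}$$

If every $\varepsilon_i=\varepsilon$, then $G_i=(F_{i+2}-1)\varepsilon$, which gives

$$c_i=F_{i+1}\varepsilon,\qquad\gamma=G_n-G_{n-1}=F_n\varepsilon.\tag{10}$$

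**Example 2.** Let $m=n=5$ and $\varepsilon_i=1$, so that $2s=z_1-2z_2+3z_3-5z_4+8z_5$. The table shows the two maximizers $(z_1,\ldots,z_i)$ when $y_i=1$, together with the sum of the first $i$ terms of $2s$.

| $i$ | $z_i=1$ | Sum | $z_i=-1$ | Sum |
|---|---|---|---|---|
| 1 | $(+)$ | $1$ | $(-)$ | $-1$ |
| 2 | $(+,+)$ | $-1$ | $(-,-)$ | $1$ |
| 3 | $(+,+,+)$ | $2$ | $(+,-,-)$ | $0$ |
| 4 | $(+,+,+,+)$ | $-3$ | $(-,+,-,-)$ | $-1$ |
| 5 | $(+,+,+,+,+)$ | $5$ | $(+,-,+,-,-)$ | $3$ |

Each regression sees $s$ change by $1$, although the range of $s$ has length $19=F_8-2$. □

The next theorem transfers this construction to a prescribed CSSM. Its second hypothesis excludes inclusions of the kind that drove the proof of Theorem 2(b).

**Theorem 3.** *Let $\mathcal M$ have the form (1). Suppose that $k_1<\cdots<k_n$, with $n\ge2$, satisfy*

*(i) $k_{i-1}\in H_{k_i}$ for $2\le i\le n$;*

*(ii) $C_{k_i}\not\subseteq A_k$ for every $i$ and every $k\ge k_1$ with $k\ne k_i$.*

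*Then, for any $\varepsilon_1,\ldots,\varepsilon_n\ge0$, there are positive JPDs $f_t,g_t$, with at most $4^n$ values per variable, such that*

$$\Delta(f_t,g_t)=\sum_{i=1}^nF_{n-i+2}\,\varepsilon_i,\qquad\lim_{t\to\infty}\Delta_{k_i}=\varepsilon_i,$$

*and $\Delta_k=0$ for all other $k$. In particular, $\kappa(\mathcal M)\ge F_{n+3}-2$. If every $\varepsilon_i=\varepsilon$, then also $\mathrm{TV}(f_t,g_t)\to\tanh(F_n\varepsilon/4)$.*

**Proof.** Take the distributions of Lemma 2 with $m=n$, so that $a(i)=i$ and $J_i=\{1,\ldots,i-1\}$. We spread the $2n$ signs over $x_1,\ldots,x_d$ by the standard parity scheme for secret sharing. Assign to each sign $v$ a set $S(v)$ of owners:

$$S(z_i)=\{k_i,\ldots,k_n\},\qquad S(y_i)=C_{k_i}.$$

The sets $C_{k_i}$ are nonempty by (ii). Given $(y,z)$, and independently for each $v$, draw signs $\{\xi_{k,v}:k\in S(v)\}$ uniformly subject to their product being $v$. Let $x_k$ be the vector of the signs $\xi_{k,v}$ that $k$ owns. This defines positive JPDs of $x$, still denoted by $f_t$ and $g_t$. Their ratio is that of the underlying $(y,z)$, so $\Delta$ and $\mathrm{TV}$ are unchanged and are given by Lemma 2, (9) and (10).

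Call $v$ *visible* in a set $A$ if $S(v)\subseteq A$. Any proper subset of the shares of $v$ is uniformly distributed whatever the value of $v$. Hence $r_A$ is the marginal log-ratio of the signs visible in $A$. We apply (6) in three cases.

First let $k=k_i$. By (i), $z_j$ is visible in $A_k$ exactly when $j\ge i$. By (ii), $y_j$ is visible exactly when $j=i$. Among the visible signs, $k$ owns a share of $z_i$ only. So $\Delta_k$ is the largest distance between the conditionals of $z_i$ given $(y_i,z_{>i})$, which tends to $\varepsilon_i$.

Next let $k>k_1$ be different from every $k_i$. No $y_j$ is visible in $A_k$, and $k$ owns no share of any $z_j$. Thus $r_{A_k}$ does not involve $x_k$, and $\Delta_k=0$.

Finally let $k<k_1$. Since $r$ is a function of $z$, it depends only on $x_{\ge k_1}$. Hence $r_{A_k}=r$ by (5), and again $\Delta_k=0$. □

**Corollary 1.** *Let $d\ge5$, and let $\mathcal M$ have the form (1) with $H_k=\{k-1,k-3\}$ for $k\ge4$. Then*

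$$F_d-2\le\kappa(\mathcal M)\le F_{d+3}-2,$$

*and no coefficient with $k\ge4$ in (3) can be reduced. Consequently, the maximum of $\kappa$ over all models (1) is of exact order $\varphi^d$.*

**Proof.** Take $k_i=i+3$ and $n=d-3$. Condition (i) is clear. For $k,l\ge4$, the inclusion $C_l\subseteq A_k$ means that $\{k-1,k-3\}\subseteq\{l,l-1,l-3\}$. The only two elements of the latter set that differ by $2$ are $l-1$ and $l-3$, so $k=l$. Thus (ii) holds, and Theorems 2 and 3 apply. □

For $d=30$ we have $F_n=F_{27}=196418$. Taking $\varepsilon=6\times10^{-5}$ and $t$ large gives $\max_k\Delta_k<10^{-4}$ and $\mathrm{TV}>0.99$. With one omitted predictor, (2) and (4) give $\mathrm{TV}\le465\times10^{-4}/4<0.012$. These are the figures quoted in Section 1.

## 3. Applications

The distributions of Theorem 3 have many categories and very small probabilities, and the model of Corollary 1 was chosen for the purpose. We now show that exponential growth does not depend on any one of these features.

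### 3.1. Binary variables

**Theorem 4.** *For every $d\ge12$, there is a model (1), with at most $2\log_\varphi d+2$ predictors omitted from each regression, such that*

$$\kappa_2(\mathcal M)\ge\frac{\varphi^d}{12d}.$$

*Hence $\{\max_{\mathcal M}\kappa_2(\mathcal M)\}^{1/d}\to\varphi$.*

**Proof.** Let $m$ be the least even integer with $\varphi^m\ge d$, and let $n=d-m$. Then $\varphi^m<\varphi^2d$, and $m\le n$ for $d\ge12$. Order the variables of Lemma 2 as $(y_1,\ldots,y_m,z_1,\ldots,z_n)$. Specify the full conditional of each $y_a$, and for each $z_i$ the conditional in Lemma 2(b). This model has the form (1), with at most $2m-2$ omissions per regression.

Take every $\varepsilon_i=1$. The conditionals of $y_a$ under $f_t$ and $g_t$ coincide, because $g_t/f_t$ depends only on $z$. Thus $\kappa_2(\mathcal M)\ge\sum_ic_i\ge c_n$.

Put $\lambda=\varphi(1-\varphi^{-m})$. The sum of $\varphi^{-l}$ over $l=1,3,\ldots,m-1$ equals $1-\varphi^{-m}$, so the corresponding sum of $\lambda^{-l}$ is at least $1$. For $i\le m$, recursion (8) is not truncated, and $c_i=F_{i+1}\ge\varphi^{i-1}\ge\lambda^{i-1}$. Induction in (8) then gives $c_i\ge\lambda^{i-1}$ for all $i$. Therefore

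$$c_n\ge\varphi^{d-m-1}(1-1/d)^{d-1}\ge\frac{\varphi^{d-3}}{ed}\ge\frac{\varphi^d}{12d}.$$

The limit follows from Theorem 2(a). □

### 3.2. Randomly selected predictors

When the number of categories is unrestricted, almost all models of the form (1) are exponentially ill-conditioned.

**Corollary 2.** *Choose each $B_k$ independently and uniformly among the subsets of $\{1,\ldots,k-1\}$. For every $\alpha<1/2$, the probability that $\kappa(\mathcal M)\ge\varphi^{\alpha d}$ tends to one as $d\to\infty$.*

**Proof.** Let $k_1=\lceil\sqrt d\,\rceil$. Inspect $k=k_1+1,\ldots,d$ in turn, and append $k$ to the sequence whenever $H_k$ contains its current last term. Condition (i) of Theorem 3 holds, and $n-1$ is binomial with parameters $d-k_1$ and $1/2$.

For distinct $k,l\ge k_1$, each $j<k_1$ belongs to $B_l\cap H_k$ with probability $1/4$, independently over $j$. Any such $j$ shows that $C_l\not\subseteq A_k$. So (ii) fails with probability at most $d^2(3/4)^{k_1-1}$, which tends to zero. When (ii) holds and $n\ge2$, we have $\kappa(\mathcal M)\ge F_{n+3}-2\ge\varphi^{n-1}$. The law of large numbers completes the proof. □

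### 3.3. Nearly uniform conditionals and the cost of simulation

The next construction adds at most one feedback predictor to each regression of a hierarchical model.

**Theorem 5.** *For every $\delta\in(0,1/4]$, there is $\lambda>1$ with the following property. For all sufficiently large $d$, there are a model (1) with every $|B_k|\le1$, and positive JPDs $f,g$ of $d$ binary variables, such that*

*(a) under both $f$ and $g$, every conditional probability in the model lies in $[1/2-\delta,1/2+\delta]$;*

*(b) $\max_k\Delta_k\le\lambda^{-d}$;*

*(c) $\mathrm{TV}(f,g)\ge1-\delta$.*

**Proof.** Let $b_w$ be the expected absolute value of a sum of $w$ independent fair signs, and put

$$\beta=\frac{\delta^2b_w}{(1-\delta^2)w}.$$

Since $b_w\to\infty$, we can fix an odd $w$ with $\beta w>1$. There is then $\rho>1$ with $\beta\sum_{l=1}^w\rho^{-l}=1$.

For $n>w$, define a distribution $\mu$ of signs $(y_1,\ldots,y_n,z_1,\ldots,z_n)$ as follows. The $z_i$ are independent and fair. Given $z$, the $y_i$ are independent. They are fair for $i\le w$, and for $i>w$,

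$$\mu(y_i\mid z)=\frac{1+\delta y_i(z_i+h_i)}2,\qquad h_i=\operatorname{sign}(z_{i-1}+\cdots+z_{i-w}).$$

Put $\theta=(1-1/\rho)/2$, $\theta_i=\theta\rho^{i-n}$ and $\ell(z)=\sum_i\theta_iz_i$. Then $|\ell|\le1/2$ and $E_\mu\ell=0$, so $f_\pm=(1\pm\ell)\mu$ are positive JPDs.

Specify $y_i$ given $(y_{>i},z)$, and $z_i$ given $(y_i,z_{>i})$. Under both $f_+$ and $f_-$, the conditional of $y_i$ is $\mu(y_i\mid z)$, which satisfies (a). For $z_i$ we use

$$f_\pm(y_i,z_{\ge i})=\mu(y_i,z_{\ge i})(1\pm L_i),\qquad L_i=E_\mu(\ell\mid y_i,z_{\ge i}).$$

Suppose first that $i>w$. By symmetry, $E_\mu(h_iz_j)=b_w/w$ for $i-w\le j<i$. For these $j$, Bayes' formula gives

$$E_\mu(z_j\mid y_i,z_{\ge i})=\frac{b_w}{w}\,\frac{\delta y_i}{1+\delta y_iz_i}=\frac\beta\delta\,y_i-\beta z_i.$$

For $j<i-w$, this conditional expectation is zero. So $L_i$ is linear in $(y_i,z_{\ge i})$, and its coefficient of $z_i$ is

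$$\theta_i-\beta\sum_{l=1}^w\theta_{i-l}=0.$$

Consequently,

$$f_+(z_i\mid y_i,z_{>i})=f_-(z_i\mid y_i,z_{>i})=\frac{1+\delta y_iz_i}2.$$

Suppose next that $i\le w$. Then $L_i=\sum_{j\ge i}\theta_jz_j$, and both conditionals of $z_i$ are within $\theta_i$ of $1/2$. Reversing $z_i$ changes $L_i$ by $2\theta_i$, and $\log\{(1+L)/(1-L)\}$ has derivative at most $8/3$ on $|L|\le1/2$. The distance between the two conditionals is therefore at most $16\theta_i/3\le3\rho^{w-n}$.

It remains to separate the joint distributions. Under $f_\pm$, the mean of $z_n$ is $\pm\theta$, whatever the value of $n$. Fix an integer $N\ge2/(\delta\theta^2)$, and let $n=\lfloor d/(2N)\rfloor$. Let $f$ consist of $N$ independent copies of $f_+$, and $g$ of $N$ independent copies of $f_-$. Pad both with independent fair signs to reach $d$ variables. List the copies consecutively and include all later variables in each regression. By independence, this changes none of the conditionals computed above.

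By Chebyshev's inequality, the sum of the $N$ copies of $z_n$ is positive with probability at least $1-\delta/2$ under $f$, and at most $\delta/2$ under $g$. This proves (c). Parts (a) and (b) hold for large $d$ with $\lambda=\rho^{1/(4N)}$. □

Call an algorithm a *conditional sampler* if it accesses the target only by choosing $k$ and $x_{C_k}$ and receiving a fresh draw from the corresponding conditional. Its choices may be adaptive, and its memory and computation are unrestricted. Gibbs sampling in any scan order, started without knowledge of the target, is a special case. The standard two-point argument gives the following bound.

**Corollary 3.** *Take $\mathcal M,f,g$ from Theorem 5. Suppose that a conditional sampler uses at most $T$ draws, and that its output is within $1/4$ of the target in total variation for both targets $f$ and $g$. Then $T\ge\lambda^d$, even if the sampler knows the pair $\{f,g\}$.*

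**Proof.** Couple the two runs, using the same internal randomness. As long as they agree, (2) allows the next draws to be coupled so that they differ with probability at most $\lambda^{-d}/4$. The two output distributions are thus within $T\lambda^{-d}/4$ of each other. By the triangle inequality, they are at least $1-\delta-1/2\ge1/4$ apart. □

No such pair exists for a nested model. If binary $f,g$ satisfy (a) and (c) of Theorem 5 for a nested $\mathcal M$, then (2) and (4) give $\Delta_k\ge6/\{d(d+1)\}$ for some $k$. By (a), some specified probability then differs between $f$ and $g$ by at least a constant times $d^{-2}$. A sampler that knows the pair can identify the target with probability $3/4$ from $O(d^4)$ draws, and then simulate the candidate it has selected.

## 4. Conclusion

Nesting was introduced in [11] to make a Gibbs scan valid. Our results show that it also controls how accurately the conditionals determine the JPD, regardless of the method of computation. With nesting, the worst-case amplification of errors is exactly $d(d+1)/2$. With the Gelman–Speed condition alone it is of order $\varphi^d$, and the change already occurs between one and two omitted predictors per regression.

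Some gaps remain. The exact maximum of $\kappa$ is located only between $F_d-2$ and $F_{d+3}-2$, and the bounds for binary variables differ by a factor of order $d$. We have not determined the best $\lambda$ in Theorem 5. Finally, all of our bounds compare the conditionals of two genuine JPDs. They do not describe the stationary distribution of a Gibbs sampler run with incompatible conditionals.
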